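# A Treewidth Barrier for Recursive Structural Learning of Single-Sink Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive method of Xie and Geng (2008) learns a directed acyclic graph (DAG) by splitting the variables along a junction tree, recomputing the independence graph of each part, and splitting again. The first round leaves a subproblem with at least $t+1$ variables, where $t$ is the treewidth of the moral graph. Assuming faithfulness and exact tests, we bound what the later rounds can gain.

For every DAG with one sink, if the first junction tree has minimum width or comes from a minimal triangulation, then all later rounds together cannot halve the largest subproblem. This bound is sharp. A related bound, which depends on the out-degree, covers every vertex elimination heuristic. With the IC or PC algorithm at the leaves, these versions of the method need $2^{\Omega(n)}$ tests on some DAGs with $n$ vertices and degree at most four.

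For arbitrary junction trees we find a threshold at the treewidth. If in-degrees are at most $d$ and $2\le d<k$, then two rounds can reduce all subproblems to $k$ variables whenever $t\le k$. Once $t=k+1$ is allowed, the worst case jumps to $n/\lfloor (k-1)/(d-1)\rfloor+O(d)$ rounds, and the same formula holds with no bound on $t$.

**Keywords:** Bayesian network, bramble, junction tree, lower bound, recursive decomposition, treewidth

## 1. Introduction

Constraint-based methods recover the structure of a DAG by searching for sets that separate pairs of variables (Verma and Pearl, 1990; Spirtes et al., 2000). The number of candidate sets is exponential in the number of variables, so it is useful to confine the search to small subsets.

Xie et al. (2006) obtained such subsets from one junction tree of the moral graph. The best size that this can achieve is one more than the treewidth. Xie and Geng (2008) observed that moral edges may disappear when the independence graph is recomputed on a subset, and they proved that the decomposition can therefore be repeated. Their bound on the number of tests is exponential in the size $k_{\max}$ of the largest final subset. They recommend junction trees of minimum width and use maximum cardinality search in practice. Their analysis leaves open how far $k_{\max}$ falls below the treewidth, which measures the advantage of recursion over a single decomposition.

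In this paper, we give two limits on that advantage. Both arise because marginalization can also create dependence. When a connected set of ancestors is left out of a subproblem, its neighbors become a clique that no later round can split.

The first limit applies to every DAG with one sink, such as the graph of an outcome together with its causes. If the first junction tree has minimum width or comes from a minimal triangulation, then $k_{\max}$ exceeds half the size of its largest bag, whatever is done afterwards. If it comes from any elimination ordering and out-degrees are bounded, then $k_{\max}$ is still at least a constant fraction of the treewidth. Thus the recommended first step can force $k_{\max}=\Omega(n)$ on a DAG for which $k_{\max}=3$ is possible.

The second limit allows arbitrary junction trees, even ones chosen with knowledge of the DAG. If the treewidth exceeds the maximum in-degree, a second round can always save one variable over the best single round. We construct DAGs on which saving two variables takes a number of rounds linear in $n$. For in-degree at most $d$, this number is within $O(d)$ of a bound that suffices for every DAG.

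Section 2 defines the model. Section 3 states the theorems, and Section 4 gives examples and the consequence for the number of tests. Related work is discussed in Section 5. The proofs are in the Appendix.

## 2. Notation and Definitions

Let $\vec G$ be a DAG on $V=[n]=\{1,\dots,n\}$, numbered so that parents precede their children. The *family* of $v$ is $fa(v)=\{v\}\cup pa(v)$. A *sink* is a vertex without children. Write $An(K)$ for $K$ together with its ancestors, and call $W$ *ancestral* if $An(W)=W$. For such a set, the moral graph $M_W$ has vertex set $W$ and joins two vertices when both lie in $fa(v)$ for some $v\in W$. Put $M=M_V$. We assume faithfulness and exact tests throughout, so that conditional independence is d-separation.

In an undirected graph $H$, let $N(C)$ be the set of vertices outside $C$ that have a neighbor in $C$. For a vertex set $K$, the *torso* $H^K$ is the graph on $K$ in which two vertices are adjacent if $H$ has a path between them with no interior vertex in $K$.

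A set $Z$ d-separates $X$ and $Y$ exactly when it separates them in $M_{An(X\cup Y\cup Z)}$ (Lauritzen, 1996, Proposition 3.25). Hence the minimal undirected independence graph on $K$ is
$$\bar G_K=(M_{An(K)})^K. \tag{1}$$
Every undirected independence graph on $K$ contains $\bar G_K$.

A *junction tree* of $H$ is a tree of vertex sets, called *bags*, such that every vertex and every edge lies in a bag and the bags containing any given vertex form a subtree. Its *separators* are the intersections of adjacent bags. Its *width* is the largest bag size minus one, and the least possible width is the *treewidth* of $H$. The *moral treewidth* of $\vec G$ is the treewidth of $M$.

A *triangulation* of $H$ is a chordal graph obtained by adding edges. It is *minimal* if no proper subset of the added edges suffices. Its maximal cliques are the bags of a junction tree, called a *clique tree*. An *elimination ordering* produces a triangulation by deleting the vertices in order, each time joining all remaining neighbors of the deleted vertex.

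A *recursive decomposition* of $\vec G$ is a finite rooted tree whose nodes are subsets of $V$. The root is $V$, and the children of an internal node $K$ are the bags of a junction tree of $\bar G_K$. The junction tree used at the root is called the *first junction tree*. The depth is the number of *rounds*, and the *leaf size* is the size $k_{\max}$ of the largest leaf.

This definition includes the binary splits of Xie and Geng (2008), which are junction trees with two bags, and the multiway splits of their implementation. It also allows extra edges in the independence graphs, and it allows stopping early.

**Example 1.** Let $k\ge3$. Take a set $P$ of $k-1$ vertices without parents and a set $S=\{s_1,\dots,s_k\}$ with $pa(s_i)=P$ for all $i$. Add vertices $y$ and $z$ with $pa(y)=S\setminus\{s_k\}$ and $pa(z)=\{y,s_k\}$. The bags
$$P\cup S,\qquad S\cup\{y\},\qquad \{y,s_k,z\}$$
form a junction tree of $M$. In a second round, $P\cup S$ splits into the sets $P\cup\{s_i\}$, and $S\cup\{y\}$ splits into $fa(y)$ and $S$. The set $S$ cannot be split, since its common parents have been left out. The leaf size is $k$.

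Two connected vertex sets *touch* if they intersect or are joined by an edge. A *bramble* is a collection of pairwise touching connected sets. A set *covers* a bramble if it meets every member, and the *order* of the bramble is the least size of a cover.

Besides elementary properties of junction trees (Diestel, 2017, Chapter 12), we use four known facts.

**(F1)** A graph of treewidth $t$ has a bramble of order $t+1$ (Seymour and Thomas, 1993).

**(F2)** If $Q$ is a maximal clique of a minimal triangulation of $H$, then $H^Q$ is complete and no component $C$ of $H-Q$ has $N(C)=Q$ (Bouchitté and Todinca, 2001).

**(F3)** Two vertices are adjacent in the triangulation given by an elimination ordering exactly when $H$ has a path between them whose interior vertices are eliminated before both. A triangulation is minimal exactly when every added edge is the only chord of some 4-cycle (Rose et al., 1976). In particular, it is minimal if every added edge lies in two maximal cliques.

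**(F4)** For some constant $c_0$ and every $k\ge1$, there is a connected graph with at most $c_0k$ edges and treewidth at least $k$. Bounded-degree expanders provide such graphs (Grohe and Marx, 2009).

## 3. Lower Bounds for Recursive Decomposition

We first consider the junction trees that are normally used, and then allow arbitrary ones.

### 3.1 Decomposition by Standard Junction Trees

The next two theorems restrict only the first junction tree. The later rounds are arbitrary in number and in kind.

**Theorem 1.** Let $T$ be a clique tree of a minimal triangulation of $M$.

(a) If a recursive decomposition with first junction tree $T$ has leaf size $k$, then every bag $Q$ of $T$ with $|Q|\ge 2k$ separates two sinks. That is, at least two components of $M-Q$ contain sinks.

(b) Suppose that $\vec G$ has one sink. Let $d$ be its maximum in-degree, and let $\omega$ and $\sigma$ be the largest sizes of a bag and of a separator of $T$, with $\sigma=0$ if $T$ has one bag. Then the least leaf size among recursive decompositions with first junction tree $T$ is exactly $\max\{d+1,\sigma\}$, and
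$$\max\{d+1,\sigma\}\ge \frac{\omega+1}{2}.$$

Thus a bag can be reduced to half its size only if it lies between two sinks. When there is one sink, the first round determines the best possible outcome. No bound on degrees is needed.

Junction trees of minimum width need not come from minimal triangulations, and neither need those produced by maximum cardinality search. The next theorem covers both.

**Theorem 2.** Suppose that $\vec G$ has one sink and moral treewidth $t$. Consider a recursive decomposition with leaf size $k$.

(a) If the first junction tree has width $t$, then $k\ge t/2+1$.

(b) If the first junction tree is a clique tree of the triangulation given by an elimination ordering, and every vertex has at most $b$ children, then $k\ge (t+1)/(b+2)$.

Part (b) applies to maximum cardinality search, lexicographic search, and the minimum degree and minimum fill heuristics for triangulation. Some dependence on $b$ is unavoidable: eliminating first a vertex that is a parent of all the others produces the single bag $V$, which places no restriction on later rounds.

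### 3.2 Decomposition by Arbitrary Junction Trees

The preceding bounds can be escaped by using very large bags. For example, splitting off one sink at a time, together with its parents, ends with families as leaves but takes about $n$ rounds. We now ask how many rounds are needed to get below the treewidth. Fix integers $2\le d<k$, and put
$$s=\left\lfloor\frac{k-1}{d-1}\right\rfloor .$$

**Theorem 3.** Let $\vec G$ have $n$ vertices, in-degree at most $d$ and moral treewidth $t$.

(a) Leaf size at most $k$ can be reached within one round if $t<k$, and within two rounds if $t=k$.

(b) For every $t$, leaf size at most $k$ can be reached within $n/s+3$ rounds.

The construction for part (b) uses a topological order of $\vec G$. Its purpose is to show that the following lower bound, which holds even when $\vec G$ is known, has the right value.

**Theorem 4.** There is an absolute constant $c$ with the following property. For all $2\le d<k$ and $n\ge ck$, some DAG with $n$ vertices, one sink, in-degree at most $d$ and moral treewidth at most $k+1$ requires at least
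$$\frac{n-ck}{s}$$
rounds in every recursive decomposition with leaf size at most $k$.

Since $k/s\le3(d-1)$, the two bounds differ by $O(d)$. The worst case is therefore as follows.

| Bound on the moral treewidth | Rounds needed for leaf size at most $k$ |
|---|---|
| $k-1$ | at most $1$ |
| $k$ | at most $2$ |
| $k+1$ | $n/s+O(d)$ |
| none | $n/s+O(d)$ |

For the DAG in Theorem 4, one round reaches leaf size $k+2$ and two rounds reach $k+1$. Reaching $k$ takes as long, up to $O(d)$ rounds, as it does for the hardest DAG with the same size and in-degree bound.

## 4. Illustration and Consequences of the Bounds

In this section, we examine the sharpness of Theorems 1 and 2, exhibit the threshold in a familiar model, and count conditional independence tests.

### 4.1 Illustration of the Bounds

**Example 1. (Continued)** The only sink is $z$. The edges added by the triangulation join $s_k$ to the other vertices of $S$. Each lies in two bags, so the triangulation is minimal by (F3). Contracting the moral edge $(y,s_k)$ makes $P\cup S$ complete, so the junction tree also has minimum width. Here $\omega=t+1=2k-1$ and the leaf size is $k$. Equality holds in Theorems 1(b) and 2(a).

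**Example 2.** A second sink can make the gain unbounded. Let $x_1,\dots,x_p$ be vertices without parents, where $p=h^2$ and $h\ge2$. Regard them as the cells of an $h\times h$ grid, listed by rows. Add a chain $a_1\to\dots\to a_p$ with edges $x_i\to a_i$. Add a second chain that collects the same cells by columns. Contracting each cell with its two children gives a graph containing the grid, so the moral treewidth is at least $h$.

Put $A_i=fa(a_i)\cup\{x_{i+1},\dots,x_p\}$, and define $B_i$ likewise for the second chain and the column order. The path $A_p,\dots,A_1,B_1,\dots,B_p$ is a clique tree. Every pair that lies in only one bag is an edge of $M$, so the triangulation is minimal. It is also given by an elimination ordering, as every minimal triangulation is.

By (1), the graph $\bar G_{A_i}$ consists of the clique $fa(a_i)$ and isolated vertices. The bags $B_i$ behave in the same way. A second round therefore reduces the largest subproblem from $p+1$ variables to three.

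The assumption on sinks cannot be dropped from Theorem 2(a) either. Take $p\ge3$ parentless vertices and give each pair its own child. The moral graph is chordal and has treewidth $p-1$, and one round after its clique tree gives leaf size three.

**Example 3.** Consider an autoregression on $[n]$ with a fixed set $\Lambda$ of $d$ lags, the smallest being $1$ and the largest $p$. Its edges are $i-\lambda\to i$ for $\lambda\in\Lambda$. Windows of $p+1$ consecutive vertices show that the moral treewidth is at most $p$.

Let $g_1,\dots,g_d$ be the gaps between consecutive elements of $\{0\}\cup\Lambda$. An interval of $\ell$ vertices that starts after time $p$ has
$$\beta(\ell)=\sum_{j=1}^d\min\{\ell,g_j\}$$
parents outside itself, and they lie in distinct residue classes modulo $p$. For $d<k<p$, let $\ell_k$ be the largest $\ell$ with $\beta(\ell)\le k$. We claim that reaching leaf size at most $k$ takes $n/\ell_k+O_\Lambda(1)$ rounds.

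For the upper bound, use Lemma 5 of the Appendix to split off $\ell_k$ vertices at a time. Within each detached bag, split off those vertices one at a time.

For the lower bound, let $n\ge p^2$ and arrange $[p^2]$ in $p$ rows of consecutive vertices. The unions of a row and a column form a bramble of order $p$. Suppose that a connected set $C$ of $M_{[m]}$ contains a row and does not touch $\{m-\ell_k,\dots,m\}$, where $m-\ell_k>p^2$. Then $C$ omits the $\beta(\ell_k+1)>k$ outside parents of this interval. The residue class of each such parent is a path that meets $C$, so it contains a vertex of $N(C)$. Lemma 7 now gives at least $(n-p^2)/\ell_k$ rounds.

For hourly observations with lags $1$, $24$ and $168$, one round reaches leaf size $169$ and two rounds reach $168$. Reaching $167$ takes $n/143+O(1)$ rounds.

### 4.2 Complexity Analysis

The recursive method continues until the independence graph of every leaf is complete. It then learns a skeleton on each leaf.

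**Corollary 1.** There is a constant $\varepsilon>0$ such that, for every sufficiently large $n$, some DAG with $n$ vertices and with in-degree and out-degree at most two has the following properties.

(a) It has a recursive decomposition with leaf size three.

(b) If the first junction tree has minimum width or comes from an elimination ordering, then the leaf size is at least $\varepsilon n$.

(c) In case (b), if the recursion continues until $\bar G_K$ is complete at every leaf $K$, then running IC or PC on the leaves takes at least $2^{\varepsilon n-2}$ tests.

The PC algorithm uses polynomially many tests on DAGs of bounded degree (Spirtes et al., 2000). On these DAGs, therefore, decomposing by a standard junction tree turns a polynomial number of tests into an exponential one. Computing an optimal junction tree does not prevent this.

## 5. Conclusion

For DAGs with one sink, recursion from a minimum-width junction tree or a minimal triangulation gains less than a factor of two, and this factor is best possible. Arbitrary junction trees can do better, but on some DAGs they need linearly many rounds to save two variables. Example 2 shows that large and rapid gains are possible with several sinks, so the bounds are consistent with good performance on networks that have many sinks.

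Several earlier works are related to ours. Xie et al. (2006) and Xie and Geng (2008) developed the single and repeated decompositions studied here, and Li et al. (2026) extended the repeated one to latent variables. Mokhtarian et al. (2021) learn a DAG by deleting one removable variable at a time, sinks being the basic example. Cai et al. (2017) construct a cut from a block of a topological order and its parents. Theorem 3(b) refines these last two ideas by treating the components of a block separately.

Published lower bounds on numbers of tests include $\Omega(n^2+nd2^d)$ for in-degree $d$ (Mokhtarian et al., 2021) and bounds exponential in the size of the largest undirected clique of the essential graph (Zhang et al., 2024; Franquesa Monés et al., 2026). They apply to all constraint-based algorithms and are polynomial at bounded degree, so they do not imply Corollary 1. We know of no earlier lower bound on the leaf size of a recursive decomposition in terms of treewidth.

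The dependence created by marginalization, which underlies Lemma 2, is familiar from ancestral graphs (Richardson and Spirtes, 2002). The use of brambles is due to Seymour and Thomas (1993), and Lemma 1 collects standard arguments from that theory; see also Bellenbaum and Diestel (2002).

One question left open is whether the number of rounds in Theorem 3(b) can be attained by a rule that sees only the independence graphs produced during the recursion.

## Appendix A.

We begin with four lemmas used for Theorems 1 and 2. For a junction tree $T$ and a vertex set $X$, let $T(X)$ be the set of bags that meet $X$. Recall that pairwise intersecting subtrees of a tree have a common element (the Helly property), and that every clique lies in a bag.

**Lemma 1.** Let $T$ be a junction tree of $H^K$.

(a) If $X$ is connected in $H$ and meets $K$, then $T(X)$ is a subtree. If two such sets touch, their subtrees intersect.

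(b) If $K$ covers a bramble of $H$, then some bag covers it.

(c) If $X$ covers a bramble of $H$ and a connected set $C$ contains one of its members, then $N(C)\cup(X\cap C)$ covers it.

(d) Suppose that $K$ is the whole vertex set, $Q$ is a bag and $C$ is a component of $H-Q$. Then $T(C)$ lies in one branch of $T$ at $Q$. If $Q'$ is the neighbor of $Q$ in that branch, then $N(C)\subseteq Q\cap Q'$.

**Proof.** (a) Consecutive vertices of $K$ along a path of $H$ are adjacent in $H^K$. Thus $X\cap K$ is connected in $H^K$, and $T(X)$ is a subtree. If $X$ and $Y$ touch, then $(X\cup Y)\cap K$ is connected as well. Hence $X\cap K$ and $Y\cap K$ share a vertex or are joined by an edge of $H^K$, and some bag meets both.

(b) Apply (a) and the Helly property.

(c) Every member touches $C$. A member that avoids $N(C)$ therefore lies in $C$, and it meets $X\cap C$.

(d) The subtree $T(C)$ omits $Q$. A vertex of $N(C)$ lies in $Q$ and in a bag of $T(C)$, and hence in $Q'$. □

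**Lemma 2.** Suppose that a recursive decomposition has leaf size at most $k$.

(a) Every family has at most $k$ vertices.

(b) Let $K$ be a node, let $W\supseteq K$ be ancestral, and let $C$ be a component of $M_W-K$ in which every vertex has a child in $W$. Then $C$ has at most $k$ neighbors in $M_W$.

**Proof.** By (1), a family is a clique of $\bar G_{K'}$ whenever it lies in $K'$. It therefore passes from every internal node containing it to some child, and finally to a leaf. This proves (a).

For (b), let $Z=N(C)$, taken in $M_W$, so that $Z\subseteq K$. Every child in $W$ of a vertex of $C$ lies in $C\cup Z$. Following children from a vertex of $C$ must eventually leave $C$, so $C\subseteq An(Z)$.

An edge of $M_W$ with an end $u\in C$ lies in $fa(v)$, where $v$ is $u$ or a child of $u$ in $W$. In either case $v\in An(Z)$. Hence all these edges belong to $M_{An(K')}$ whenever $Z\subseteq K'\subseteq K$. Any two vertices of $Z$ are joined by a path with interior in $C$, so $Z$ is a clique of every such $\bar G_{K'}$. As in (a), it lies in a leaf. □

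For $Q\subseteq V$ and a family $F$, define a set $F_Q$ as follows. If $F\subseteq Q$, put $F_Q=F$. Otherwise the clique $F\setminus Q$ lies in one component $C$ of $M-Q$, and we put $F_Q=N(C)$. In both cases $F\cap Q\subseteq F_Q\subseteq Q$.

**Lemma 3.** Let $v\in Q\subseteq V$.

(a) Every neighbor of $v$ in $M^Q$ lies in $F_Q$ for some family $F$ containing $v$.

(b) If $K=Q\cap[v]$, then every neighbor of $v$ in $\bar G_K$ lies in $fa(v)_Q$.

**Proof.** Take a path in $M$ from $v$ to $u\in Q$ with interior outside $Q$, and let $F$ be a family containing its first edge. If the interior is empty, then $u\in F\cap Q$. Otherwise the interior lies in the component of $M-Q$ that contains $F\setminus Q$. In both cases $u\in F_Q$, which proves (a).

In (b) we have $An(K)\subseteq[v]$. A path in $M_{An(K)}$ with interior outside $K$ therefore has interior outside $Q$. Since $v$ has no child in $An(K)$, the first edge of such a path from $v$ lies in $fa(v)$. The argument for (a) applies with $F=fa(v)$. □

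**Lemma 4.** Let $Q$ be a node of a recursive decomposition with leaf size $k$. Suppose that $M^Q$ is complete and that all sinks lie in one component $C_0$ of $M-Q$. Then $|Q|\le |N(C_0)|+k-1$.

**Proof.** Let $v=\max Q$. This vertex is not a sink. Each child $u$ of $v$ has a directed path to a sink, and the path avoids $Q$. Hence $u\in C_0$, so $fa(u)_Q=N(C_0)$ and $v\in N(C_0)$. Lemma 3(a) gives
$$Q=N(C_0)\cup fa(v)_Q .$$
The set $fa(v)_Q$ contains $v$. By Lemma 2 with $W=V$, it either equals $N(C_0)$ or has at most $k$ vertices. □

**Proof of Theorem 1:** Consider a recursive decomposition with first junction tree $T$ and leaf size $k$. We first prove the following statement.

$(*)$ For adjacent bags $Q,Q'$, there is a component $C$ of $M-Q'$ such that $Q\cap Q'\subseteq N(C)$ and $T(C)$ lies on the $Q$ side of the edge $QQ'$.

Choose $u\in Q\setminus Q'$, and let $C$ be the component containing $u$. The subtree $T(C)$ contains $Q$ and omits $Q'$. By (F2), every $w\in Q\cap Q'$ is joined to $u$ by a path with interior outside $Q$. Since $Q\cap Q'$ separates $Q\setminus Q'$ from $Q'\setminus Q$, this path meets $Q'$ only at $w$. Thus $w\in N(C)$, which proves $(*)$.

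(a) Suppose that at most one component of $M-Q$ contains sinks. We show that $|Q|\le2k-1$.

If $Q$ contains a sink $z$, then the only family containing $z$ is $fa(z)$. By (F2) and Lemma 3(a), $Q=fa(z)_Q$. Since (F2) excludes $Q=N(C)$ for a component $C$ of $M-Q$, we get $Q=fa(z)$ and $|Q|\le k$.

Otherwise all sinks lie in one component $C_0$. Let $Q'$ be the neighbor of $Q$ in the direction of $T(C_0)$, and take $C$ from $(*)$. The subtrees $T(C)$ and $T(C_0)$ are disjoint, so $C$ contains no sink. Lemmas 1(d) and 2(b) give
$$|N(C_0)|\le |Q\cap Q'|\le |N(C)|\le k .$$
Lemma 4 now gives $|Q|\le2k-1$.

(b) Root $T$ at a bag containing the sink. If $Q'$ is the parent of $Q$, then the component in $(*)$ does not meet the root bag and so omits the sink. Thus $|Q\cap Q'|\le k$ by Lemma 2(b). Together with Lemma 2(a), this gives $k\ge\max\{d+1,\sigma\}$.

Conversely, for each bag $Q$, start with $K=Q$. While $|K|>\max\{d+1,\sigma\}$, let $v=\max K$. Split $K$ into $K\setminus\{v\}$ and the set consisting of $v$ and its neighbors in $\bar G_K$, and continue with $K\setminus\{v\}$. By Lemma 3(b), the detached set lies in $fa(v)_Q$. That set is a family or, by Lemma 1(d), lies in a separator. So leaf size $\max\{d+1,\sigma\}$ is attained. Applying (a) to this decomposition gives the last inequality. □

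**Proof of Theorem 2:** Let $z$ be the sink, and root the first junction tree $T$ at a bag containing $z$. By (F1), $M$ has a bramble $\mathcal B$ of order $t+1$. By Lemma 1(b), some bag covers $\mathcal B$. Let $Q$ be such a bag nearest to the root.

Suppose for the moment that $z\notin Q$. Let $Q'$ be the parent of $Q$, and let $C_0$ be the component of $M-Q$ containing $z$. We claim that
$$N(C_0)\subseteq Q\cap Q'\qquad\text{and}\qquad t+1\le k+|Q\setminus Q'|. \tag{2}$$
The inclusion is Lemma 1(d). For the inequality, choose $B\in\mathcal B$ disjoint from $Q'$, and let $C$ be the component of $M-Q'$ containing $B$. The subtree $T(C)$ contains $Q$ and omits $Q'$, so it omits the root. Hence $z\notin C$, and $|N(C)|\le k$ by Lemma 2(b). By Lemma 1(c), the set $N(C)\cup(Q\cap C)$ covers $\mathcal B$. Since $Q\cap C\subseteq Q\setminus Q'$, the inequality follows.

(a) Here $|Q|=t+1$. If $u$ and $v$ were nonadjacent in $M^Q$, then $Q\setminus\{u\}$ and $Q\setminus\{v\}$ would form a junction tree of $M^Q$. By Lemma 1(b), one of them would cover $\mathcal B$ with $t$ vertices. So $M^Q$ is complete.

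If $z\in Q$, then $Q=fa(z)_Q$ by Lemma 3(a), and $|Q|\le k$ by Lemma 2. If $z\notin Q$, then (2) gives $|N(C_0)|\le|Q\cap Q'|\le k$, and Lemma 4 applies. In both cases $t+1\le2k-1$.

(b) Let $v$ be the first eliminated vertex of $Q$. By (F3), it is adjacent in $M^Q$ to every other vertex of $Q$. It lies in at most $b+1$ families, so by Lemma 3(a), $Q$ is a union of at most $b+1$ sets $F_Q$.

If $z\in Q$, each of these sets has at most $k$ vertices by Lemma 2, and $t+1\le|Q|\le(b+1)k$. If $z\notin Q$, each has at most $k$ vertices or equals $N(C_0)\subseteq Q'$. Then $|Q\setminus Q'|\le(b+1)k$, and (2) gives $t+1\le(b+2)k$. □

The next lemma supplies the junction trees for the upper bound.

**Lemma 5.** Let $S\subsetneq K$ consist of the last $|S|$ vertices of $K$, and suppose that $pa(S)\subseteq K$. Let $C_1,\dots,C_q$ be the components of the subgraph of $\vec G$ induced on $S$, ignoring directions. Then the star with center $K\setminus S$ and outer bags $C_j\cup pa(C_j)$ is a junction tree of $\bar G_K$. If in-degrees are at most $d$, then
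$$|pa(C_j)\setminus C_j|\le(d-1)|C_j|+1 .$$

**Proof.** Let $u\in An(K)$ be a child of a vertex of $S$. Follow a directed path from $u$ to its first vertex $w$ in $K$. By the numbering, $w\in S$. Since all parents of $w$ lie in $K$, we must have $u=w$.

Thus every child in $An(K)$ of a vertex of $C_j$ lies in $C_j$. All neighbors of $C_j$ in $M_{An(K)}$ then lie in $pa(C_j)\subseteq K$, and by (1) the same holds in $\bar G_K$. So the bags contain all edges. A vertex of $S$ lies in just one bag, and every other vertex lies in the center. Hence the star is a junction tree.

At most $d|C_j|$ edges point to vertices of $C_j$, and at least $|C_j|-1$ of them start in $C_j$. This gives the inequality. □

**Proof of Theorem 3:** (a) Begin with a junction tree of width $t$. This suffices if $t<k$. Let $t=k$, let $Q$ be a bag with $k+1$ vertices, and put $v=\max Q$.

Suppose that $fa(v)_Q=Q$. Since $|fa(v)|\le d+1\le k$, some component $C$ of $M-Q$ has $N(C)=Q$. Making $Q$ complete leaves the junction tree valid. Contracting $C$ then produces a clique on $k+2$ vertices, which is impossible in a minor of a graph of treewidth $k$.

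Hence $|fa(v)_Q|\le k$. By Lemma 3(b), a second round can split $Q$ into $fa(v)_Q$ and $Q\setminus\{v\}$.

(b) While the current prefix $[m]$ has more than $k$ vertices, apply Lemma 5 to its last $s$ vertices and continue with the center. Since $s<k$, this takes at most $n/s$ rounds. Each outer bag has the form $C\cup P$, where $P=pa(C)\setminus C$ precedes $C$, and where $|C|\le s$ and $|P|\le(d-1)s+1\le k$.

Put $s'=\lfloor(k-1)/d\rfloor\ge1$. In such a bag, apply Lemma 5 to the last $s'$ remaining vertices of $C$, or to all of them if fewer remain. Repeat until the center has at most $k$ vertices. The new outer bags have at most $ds'+1\le k$ vertices. Since $s\le2(k-1)/d<2s'+2$, we have $s\le3s'$. Three further rounds therefore suffice. □

For Theorem 4, we build a small DAG that contains a bramble and attach a long sequence of descendants to it. We then show that, in the subproblems covering the bramble, these descendants can be discarded only slowly.

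**Lemma 6.** There is an integer $c$ such that, for every $k\ge3$, some DAG with fewer than $ck$ vertices has a directed path through all its vertices, in-degree and out-degree at most two, and moral treewidth exactly $k$.

**Proof.** Take a graph $H$ from (F4) and a walk $u_1,\dots,u_m$ that traverses all its edges, with $m\le2c_0k+1$. On $[m]$, draw the edges $i-1\to i$. Also draw $j\to i$ when $j$ is the last index before $i$ with $u_j=u_i$. The degree bounds hold. Contracting the visits to each vertex of $H$ shows that $H$ is a minor of the moral graph, so the moral treewidth is at least $k$.

Now delete the edges of the second kind one at a time. Deleting $j\to i$ removes only moral-graph edges incident with $j$, and so lowers the treewidth by at most one. The process ends with a path, which has treewidth one. At some stage the treewidth equals $k$. □

**Lemma 7.** Suppose that $\vec G$ contains the path $1\to2\to\dots\to n$. Let $k$, $\ell$ and $m_0\le n$ be positive integers, and let $\mathcal B$ be a bramble of $M_{[m_0]}$ of order greater than $k$. Assume the following condition.

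$(**)$ Whenever $m_0+\ell<m\le n$, every connected set of $M_{[m]}$ that contains a member of $\mathcal B$ and does not touch $\{m-\ell,\dots,m\}$ has more than $k$ neighbors in $M_{[m]}$.

Then every recursive decomposition with leaf size at most $k$ has at least $(n-m_0)/\ell$ rounds.

**Proof.** A node that covers $\mathcal B$ has more than $k$ vertices and is not a leaf. Let $K$ be such a node, and suppose that $m=\max K>m_0+\ell$. We show that some child of $K$ covers $\mathcal B$ and meets $S=\{m-\ell,\dots,m\}$.

We have $An(K)=[m]$, so the junction tree $T$ used at $K$ is a junction tree of $(M_{[m]})^K$. The set $S$ is connected and meets $K$. By Lemma 1(a) and the Helly property, it suffices to show that $T(B)$ meets $T(S)$ for every $B\in\mathcal B$.

Suppose that this fails for $B$. Let $Q$ be the bag of $T(S)$ nearest to $T(B)$, and let $C$ be the component of $M_{[m]}-Q$ containing $B$. The subtree $T(C)$ contains $T(B)$ and omits $Q$, so it is disjoint from $T(S)$. By Lemma 1(a), $C$ does not touch $S$. Hence $|N(C)|>k$ by $(**)$. But $m\notin C$, so every vertex of $C$ has a child in $[m]$. This contradicts Lemma 2(b) for the node $Q$.

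Starting from the root, we thus find, for each $j\ge0$ with $j\ell<n-m_0$, a node at depth $j$ that covers $\mathcal B$ and has maximum at least $n-j\ell$. None of these nodes is a leaf. The depth is therefore at least $\lceil(n-m_0)/\ell\rceil$. □

**Proof of Theorem 4:** Take the DAG of Lemma 6, with vertex set $V_0=[n_0]$, sink $z=n_0$ and moral graph $M_0$. Put $p=k+1$. Let $\mathcal B$ be a bramble of $M_0$ of order $p$. Let $T_0$ be a junction tree of $M_0$ of width $k$ in which adjacent bags are distinct. Some bag $X$ covers $\mathcal B$, and necessarily $|X|=p$.

Write $X=\{x_1,\dots,x_p\}$. If $z\notin X$, let $X'$ be the neighbor of $X$ in the branch containing $z$, and choose the labels so that $x_p\notin X'$. This is possible because $X'\ne X$ and $|X'|\le|X|$.

*Construction.* Define the set of lags
$$\Lambda=\bigl\{\min\{1+j(s+1),\,p\}: 0\le j\le d-1\bigr\}.$$
Since $(d-1)(s+1)\ge k$, it contains both $1$ and $p$. Consecutive lags differ by at most $s+1$.

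Write $y_{j-p}=x_j$ for $1\le j\le p$. Add new vertices $y_i=n_0+i$ for $1\le i\le n-n_0$, with
$$pa(y_1)=\{x_1,z\},\qquad pa(y_i)=\{y_{i-\lambda}:\lambda\in\Lambda\}\quad(i\ge2).$$
The resulting DAG has in-degree at most $d$ and contains the path $1\to\dots\to n$, so it has one sink. It also contains the $p$ disjoint directed paths
$$L_j:\quad x_j\to y_j\to y_{j+p}\to\cdots\qquad(1\le j\le p).$$

*Treewidth.* The windows $W_i=\{y_{i-p},\dots,y_i\}$, $i\ge1$, have $k+2$ vertices each. We have $W_1=X\cup\{y_1\}$, and $fa(y_i)\subseteq W_i$ for $i\ge2$. Arrange the windows in a path and join $W_1$ to the bag $X$ of $T_0$. If $z\in X$, this is a junction tree of the new moral graph.

If $z\notin X$, add $z$ to every bag in the branch of $X'$, and detach that branch from $X$. Introduce the bag
$$Y=(X\setminus\{x_p\})\cup\{z,y_1\}$$
and join it to both $X'\cup\{z\}$ and $W_1$. The bag $Y$ contains $fa(y_1)$. Both $Y$ and $W_1$ contain $X\cap X'$, so the bags containing any given vertex still form a subtree. In both cases all bags have at most $k+2$ vertices, and the moral treewidth is at most $k+1$.

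*Number of rounds.* We verify $(**)$ with $m_0=n_0+1$ and $\ell=s$. The interval in that condition is $S=\{y_a,\dots,y_{a+s}\}$ for some $a\ge2$. Let $C$ be a connected set of $M_{[m]}$ that contains a member of $\mathcal B$ and does not touch $S$.

For $1\le h\le p$, there is a lag $\lambda$ with $h\le\lambda\le h+s$. Thus $y_{a-h}$ is a parent of $y_{a-h+\lambda}\in S$, and so $y_{a-h}\notin C$. Each path $L_j$ contains one of these $p$ vertices.

If $x_j\in C$, the path $L_j$ must therefore leave $C$ within $[m]$. Its first vertex outside $C$ lies in $N(C)\setminus V_0$. Since the paths are disjoint,
$$|N(C)\setminus V_0|\ge|X\cap C| .$$
All members of $\mathcal B$ lie in $V_0$, so Lemma 1(c) shows that $(N(C)\cap V_0)\cup(X\cap C)$ covers $\mathcal B$. Hence
$$|N(C)\cap V_0|\ge p-|X\cap C| .$$
Adding the two inequalities gives $|N(C)|\ge p>k$. Lemma 7 now applies, and $m_0\le ck$ gives the stated bound. □

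**Proof of Corollary 1:** Apply Lemma 6 with treewidth $t=\lfloor n/c\rfloor$, and extend the directed path until there are $n$ vertices. This preserves the degree bounds and the moral treewidth. Theorem 3(b) with $d=2$ and $k=3$ gives (a). Theorem 2 with $b=2$ gives (b), with $\varepsilon=1/(4c)$.

For (c), let $K$ be a leaf with $|K|\ge\varepsilon n$, and put $v=\max K$. For every $u\in K\setminus\{v\}$ and every $Z\subseteq K\setminus\{u,v\}$,
$$An(\{u,v\}\cup Z)=[v]=An(K).$$
Since $\bar G_K$ is complete, $M_{[v]}$ has a path from $u$ to $v$ with interior outside $K$. Hence $Z$ does not d-separate $u$ and $v$.

No edge at $v$ is therefore ever deleted by IC or PC on this leaf. For a fixed $u$, both algorithms test all $2^{|K|-2}$ sets $Z$. □

## References

P. Bellenbaum and R. Diestel. Two short proofs concerning tree-decompositions. *Combinatorics, Probability and Computing*, 11:541-547, 2002.

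V. Bouchitté and I. Todinca. Treewidth and minimum fill-in: Grouping the minimal separators. *SIAM Journal on Computing*, 31:212-232, 2001.

R. Cai, Z. Zhang, and Z. Hao. SADA: A general framework to support robust causation discovery with theoretical guarantee. arXiv:1707.01283, 2017.

R. Diestel. *Graph Theory*, fifth edition. Springer, Berlin, 2017.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

M. Grohe and D. Marx. On tree width, bramble size, and expansion. *Journal of Combinatorial Theory, Series B*, 99:218-228, 2009.

S. L. Lauritzen. *Graphical Models*. Clarendon Press, Oxford, 1996.

Z. Li, F. Xie, S. Nie, X. Guo, R. Wang, and H. Zhang. A recursive decomposition framework for causal structure learning in the presence of latent variables. arXiv:2605.10651, 2026.

E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. In *KDD Workshop on Causal Discovery*, 2021. arXiv:2010.04992.

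T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30:962-1030, 2002.

D. Rose, R. Tarjan, and G. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5:266-283, 1976.

P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58:22-33, 1993.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*, second edition. MIT Press, Cambridge, 2000.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, pages 255-268, 1990.

X. Xie and Z. Geng. A recursive method for structural learning of directed acyclic graphs. *Journal of Machine Learning Research*, 9:459-483, 2008.

X. Xie, Z. Geng, and Q. Zhao. Decomposition of structural learning about directed acyclic graphs. *Artificial Intelligence*, 170:422-439, 2006.

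J. Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.
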